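# Derivative-free method for solving nonmonotone Lipschitz equations under an obtuse angle condition and application

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$ be $L$-Lipschitz, and suppose that the angle between $P(u)-P(v)$ and $u-v$ never exceeds $\theta$. Monotonicity is the case $\theta=\pi/2$. For every $\theta\in(\pi/2,\pi)$, we give a derivative-free method which, given $L$, $\theta$ and a point within distance $R$ of a zero, reaches $\|P(u)\|\le\varepsilon$ in $O_\theta((1+LR/\varepsilon)^{\gamma})$ evaluations, in any dimension. Here $\gamma<1.01\tan(\theta/2)$. In high dimension, no deterministic method has an exponent below $\pi/(2\pi-2\theta)$, and $\gamma$ is within a factor $1.29$ of this value. More generally, suppose that $P+\mu I$ expands distances by a factor at least $\beta(\mu)=\operatorname{dist}(-\mu,K)>0$ for all $\mu\ge0$, where $K$ is a known compact subset of the complex disc of radius $L$. Then $45e^{2.19\Lambda}$ evaluations halve the error, where $\Lambda=\int_0^{3L}d\mu/\beta(\mu)$. Exponential dependence on $\Lambda$ is necessary for deterministic methods in high dimension. The results are applied to two signal reconstruction equations that need not be monotone.

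**Keywords:** derivative-free method; nonmonotone equations; angle condition; evaluation complexity; signal reconstruction problem

**Mathematics Subject Classification:** 65H10, 90C56, 90C60

## 1. Introduction

Let $\mathbb R^n$ carry the Euclidean norm, and let $P:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous with constant $L>0$. For $\theta\in[\pi/2,\pi)$, we say that $P$ *has angle* $\theta$ if

$$(u-v)^T(P(u)-P(v))\ge\cos\theta\,\|u-v\|\,\|P(u)-P(v)\|\quad\text{for all }u,v.\tag{1.1}$$

Thus the monotone mappings are those of angle $\pi/2$. We wish to solve

$$P(u)=0\tag{1.2}$$

using only values of $P$. Condition (1.1) is equivalent to

$$\|P(u)-P(v)+\mu(u-v)\|\ge\beta(\mu)\|u-v\|\quad\text{for all }u,v\text{ and }\mu\ge0,\tag{1.3}$$

with $\beta(\mu)=\mu\sin\theta$, as one sees by squaring (1.3) and minimizing over $\mu$. We also treat general functions $\beta$, which we call *profiles*.

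Many derivative-free methods for (1.2) use the hyperplane projection of Solodov and Svaiter [2]. The DFP-based method of Awwal et al. [1] is an example. Their analysis rests on the inequality $P(v)^T(v-\widehat u)\ge0$ at a solution $\widehat u$. For monotone mappings, the best dimension-free bound on the residual after $N$ evaluations has order $LR/N$, where $R$ is the initial distance to a solution [3, 4]. For general Lipschitz fixed point problems, exponentially many evaluations in the dimension can be necessary [5].

Several classes between these extremes have been studied. For instance, Diakonikolas et al. [6], Lee and Kim [7] and Alacaoglu et al. [8] use the cohypomonotonicity condition

$$(u-v)^T(P(u)-P(v))\ge-\rho\|P(u)-P(v)\|^2,\tag{1.4}$$

or its version with $v=\widehat u$. Their results need $\rho<1/L$ or a smaller bound. Splitting methods for semimonotone operators and for compositions of monotone operators appear in [9, 11]. They use resolvents of the separate parts and conditions linking their moduli. Quan et al. [10] studied the class (1.1) and showed that it contains the Ebers–Moll transistor model. Their computations rely on additional semimonotone structure. Spectral conditions on the Jacobian give sharp rates for linear systems [13] and local rates for nonlinear ones [12].

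To our knowledge, no dimension-free polynomial bound was known under (1.1) alone when $\theta>\pi/2$. To see the difficulty, let $P$ have a block equal to $s$ times a plane rotation through $\theta$, with $s\ll L$. Then (1.4) needs $\rho\ge|\cos\theta|/s$, and the flow $\dot u=-P(u)$ diverges. The question also arises in [1], because the signal recovery mapping used there need not be monotone, although it always satisfies (1.1) for some $\theta<\pi$ (Section 4).

Throughout the paper, $t:=3-2\sqrt2$ and

$$\gamma=\gamma(\theta):=\frac{\operatorname{artanh}t}{\operatorname{artanh}(t\cot(\theta/2))},\qquad \gamma_*=\gamma_*(\theta):=\frac{\pi}{2(\pi-\theta)}.\tag{1.5}$$

Our contributions are as follows. The method takes $L$ and the parameters of the relevant condition as input.

- If $P$ has angle $\theta\in(\pi/2,\pi)$ and a zero exists, the method attains a residual $O_\theta(LR\,N^{-1/\gamma})$ and stores $O(\log N)$ vectors. With restarts, it converges linearly under a global error bound (Theorem 2.6).
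- If (1.4) also holds, with an arbitrarily large $\rho$, the rate $1/N$ is recovered with a constant depending on $\theta$ and $\rho L$ (Corollary 2.7).
- No deterministic method beats the order $N^{-1/\gamma_*}$ in dimension $n\ge3N+5$ (Theorem 3.2). We have $\gamma<1.29\gamma_*$, and both exponents tend to $1$ as $\theta\downarrow\pi/2$.
- For a positive profile given as a distance function, the integral $\Lambda=\int_0^{3L}d\mu/\beta(\mu)$ determines the logarithm of the dimension-free deterministic complexity, up to absolute additive and multiplicative constants (Theorems 2.8 and 3.3).

Section 2 presents the method and its convergence analysis. Section 3 constructs worst-case test problems, Section 4 treats signal reconstruction, and Section 5 concludes.

## 2. Proposed method and its global convergence results

We allow a nonempty closed convex constraint set $U$, with projection $\Gamma_U$ and normal cone $N_U$. Define the closed sets

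$$G:=\{(u,g):u\in U,\ g\in P(u)+N_U(u)\},\qquad U^*:=\{u:(u,0)\in G\}.$$

We say that $G$ *has profile* $\beta$ if

$$\|g-g'+\mu(u-u')\|\ge\beta(\mu)\|u-u'\|\quad\text{for all }(u,g),(u',g')\in G,\ \mu\ge0,\tag{2.1}$$

and that it *has angle* $\theta$ if this holds with $\beta(\mu)=\mu\sin\theta$. For $U=\mathbb R^n$, these are the conditions of Section 1, and $U^*$ is the solution set of (1.2). For other sets, $U^*$ is the solution set of the variational inequality. In that case (2.1) is an assumption on $P+N_U$, and it need not follow from (1.3).

For real $a<b$ and $(y,h)\in\mathbb R^n\times\mathbb R^n$, put

$$q_{a,b}(y,h):=(h+ay)^T(h+by)=\Big\|h+\frac{a+b}2y\Big\|^2-\Big(\frac{b-a}2\Big)^2\|y\|^2.\tag{2.2}$$

Condition (2.1) says that $q_{\mu-\beta(\mu),\,\mu+\beta(\mu)}\ge0$ on $G-G$. In the language of [14], the scaled relative graph avoids a family of discs centred on the negative axis. The method passes through these discs one at a time, starting far from the origin.

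**Definition 2.1.** *An $[a,x]$-solver is a procedure which, for every $p\in\mathbb R^n\times\mathbb R^n$, returns $z\in G$ with $q_{a,x}(z-p)\le0$.*

By (2.2) and the triangle inequality, a solver for an interval is also a solver for every larger interval.

A first solver costs two evaluations. Given $\nu>0$ and $p=(c,d)$, let $S_0(p)=(u,g)$, where

$$u:=\Gamma_U\big(c-(P(c)-d)/\nu\big),\qquad g:=P(u)-P(c)+d-\nu(u-c).\tag{2.3}$$

The projection gives $g-P(u)\in N_U(u)$. Moreover, $\|g-d+\nu(u-c)\|\le L\|u-c\|$. Hence $S_0$ is a $[\nu-L,\nu+L]$-solver.

We improve a solver by calling it twice. Given $a<x<b$, the first input $p=(c,d)$ and the first output $z=(u,g)$, the second input is

$$T_{a,x,b}(p,z):=\frac{p+z}2+\frac{b-x}{(x-a)(b-a)}\,(-v,\ av),\qquad v:=g-d+a(u-c).\tag{2.4}$$

The resulting algorithm is as follows.

**Algorithm 1: Recursive derivative-free method.**

**Input:** A point $c_0$, a number $\nu>0$, numbers $a_j<x_j<b_j$ for $j\ge0$, and $Tol\ge0$. Write $T_j:=T_{a_j,x_j,b_j}$. Define $S_0$ by (2.3), and let

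$$S_{j+1}(p):=S_j\big(T_j(p,S_j(p))\big).\tag{2.5}$$

**Step 1:** Set $p:=(c_0,0)$ and $j:=0$. Compute $(u_0,g_0):=S_0(p)$.

**Step 2:** If $\|g_j\|\le Tol$, return $u_j$.

**Step 3:** Compute $(u_{j+1},g_{j+1}):=S_j\big(T_j(p,(u_j,g_j))\big)$.

**Step 4:** Increase $j$ by one and go to Step 2.

**Remark 2.2.** *The pair $(u_j,g_j)$ equals $S_j(c_0,0)$ and is obtained after $N_j:=2^{j+1}$ evaluations in total. The recursion stores $O(j+1)$ vectors. Nested continuation in a shift is classical for monotone equations [15]. Recursive gluing of shorter methods is used in [16] for gradient descent and in [17] for nonexpansive mappings. Identity (2.6) below is a gluing identity of this kind. Here it is applied in different coordinates at each level, so the mapping never has to be monotone.*

We first show that the hypothesis can be checked on Jacobians, although the method does not use them.

**Lemma 2.3.** *Let $\beta$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$. A Lipschitz mapping $P$ satisfies (1.3) if and only if, for each $\mu>0$, the smallest singular value of $P'(u)+\mu I$ is at least $\beta(\mu)$ for almost every $u$.*

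*Proof.* Necessity follows by differentiation. For sufficiency, call $\mu>0$ good if $F_\mu:=P+\mu I$ is a bi-Lipschitz bijection of $\mathbb R^n$. Every $\mu>L$ is good by the contraction principle.

Let $\mu$ be good. Since $F_\mu$ preserves null sets, the derivative of $F_\mu^{-1}$ has norm at most $1/\beta(\mu)$ almost everywhere. Hence $F_\mu^{-1}$ is $1/\beta(\mu)$-Lipschitz, which is (1.3) at $\mu$. By the contraction principle, every $\mu'>0$ with $|\mu'-\mu|<\beta(\mu)$ is then good. As $\beta$ has a positive minimum on each compact subinterval of $(0,\infty)$, all $\mu>0$ are good. The inequality at $\mu=0$ follows by continuity. □

For example, suppose that each Jacobian is diagonalizable with eigenvector condition number at most $\chi$, and has its eigenvalues in $\{|\arg z|\le\theta_0\}\cup\{0\}$, where $\pi/2\le\theta_0<\pi$. Then $P$ has angle $\theta$ with $\sin\theta=\chi^{-1}\sin\theta_0$, however the eigenvectors vary with $u$.

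**Lemma 2.4.** *Let $a<x<b$, and suppose that $q_{a,b}\ge0$ on $G-G$. Define $x'\in(a,x)$ by*

$$\frac{x'-a}{b-x'}=\frac12\cdot\frac{x-a}{b-x}.$$

*If $S$ is an $[a,x]$-solver, then $p\mapsto S(T_{a,x,b}(p,S(p)))$ is an $[a,x']$-solver.*

*Proof.* Put $\xi:=(x-a)/(b-x)$, and introduce the coordinates

$$V(y,h):=h+ay,\qquad W(y,h):=\xi(h+by).$$

Then

$$q_{a,b}=\frac1\xi V^TW,\qquad q_{a,x}=\frac{b-x}{b-a}V^T(V+W),\qquad q_{a,x'}=\frac{b-x'}{2(b-a)}V^T(2V+W).$$

Let $z_1:=S(p)$, $p':=T_{a,x,b}(p,z_1)$ and $z_2:=S(p')$. Let $(v_i,w_i)$ be the coordinates of $z_i-p$. By (2.4), $p'-p$ has coordinates $(v_1/2,\ w_1/2-v_1)$. The two calls of $S$ and the hypothesis on $G$ therefore give

$$\begin{aligned}
I_1&:=v_1^T(v_1+w_1)\le0,\\
I_2&:=(v_2-\tfrac12v_1)^T(v_2+\tfrac12v_1+w_2-\tfrac12w_1)\le0,\\
I_3&:=(v_2-v_1)^T(w_2-w_1)\ge0.
\end{aligned}$$

Expanding the products yields

$$v_2^T(2v_2+w_2)=\tfrac12I_1+2I_2-I_3\le0.\tag{2.6}$$

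Hence $q_{a,x'}(z_2-p)\le0$. □

**Lemma 2.5.** *Suppose that $[\nu-L,\nu+L]\subseteq[a_0,x_0]$ and that, for each $j$,*

1. *$q_{a_j,b_j}\ge0$ on $G-G$;*
2. *$a_{j+1}\le a_j$;*
3. *$x_{j+1}$ is the number $x'$ that Lemma 2.4 associates with $(a_j,x_j,b_j)$.*

*Then $S_j$ is an $[a_j,x_j]$-solver and $S_{j+1}$ is an $[a_j,x_{j+1}]$-solver.*

*Proof.* Use induction, applying Lemma 2.4 and then enlarging the interval to the left. □

We now choose the parameters for an angle $\theta\in(\pi/2,\pi)$. Put

$$k:=\tan\Big(\frac\theta2-\frac\pi4\Big)\in(0,1),\qquad \omega:=\frac{\sqrt2+k}{1+\sqrt2k}\in(1,1/k),\qquad m_j:=\frac{2L}{\omega-k}\,\omega^{-2j},$$

and set

$$a_j:=km_j,\qquad x_j:=\omega m_j,\qquad b_j:=m_j/k,\qquad \nu:=(a_0+x_0)/2.\tag{2.7}$$

Since $(\omega-1)/(\omega+1)=t(1-k)/(1+k)=t\cot(\theta/2)$ and $\log2=4\operatorname{artanh}t$, we have

$$\omega^2=2^{1/\gamma}.\tag{2.8}$$

**Theorem 2.6.** *Let $P$ be $L$-Lipschitz, let $G$ have angle $\theta\in(\pi/2,\pi)$, and let $U^*\ne\emptyset$. Put $R:=\operatorname{dist}(c_0,U^*)$. Algorithm 1 with the parameters (2.7) satisfies*

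$$\|u_j-c_0\|\le C_\theta R,\qquad \|g_j\|\le C_\theta\,LR\,N_j^{-1/\gamma},\tag{2.9}$$

*where $C_\theta$ depends only on $\theta$.*

*Suppose also that $\sigma\operatorname{dist}(u,U^*)\le\|g\|$ on $G$ for some $\sigma>0$. Then restarting after $O_\theta((1+L/\sigma)^\gamma)$ evaluations halves the distance to $U^*$ each time, and the restart points converge R-linearly to a point of $U^*$.*

*Proof.* We verify the hypotheses of Lemma 2.5. We have $x_0-a_0=2L$, and $a_j$ decreases. Also,

$$\frac{b_j-a_j}{b_j+a_j}=\frac{1-k^2}{1+k^2}=\sin\theta,$$

so (2.1) gives $q_{a_j,b_j}\ge0$ on $G-G$. Finally, $x_{j+1}=m_j/\omega$, and substitution gives

$$\frac{x_j-a_j}{b_j-x_j}=\sqrt2k,\qquad \frac{x_{j+1}-a_j}{b_j-x_{j+1}}=\frac k{\sqrt2}.$$

Thus $S_j$ is an $[a_j,x_j]$-solver. With $\mu:=(a_j+x_j)/2$ and $\lambda:=(\omega-k)/(\omega+k)$, this gives

$$\|g_j+\mu(u_j-c_0)\|\le\lambda\mu\|u_j-c_0\|.\tag{2.10}$$

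Note that $\lambda<\sin\theta$, because $\omega<1/k$.

Choose $\widehat u\in U^*$ with $\|c_0-\widehat u\|=R$. By (2.1) and (2.10),

$$\mu\sin\theta\,(\|u_j-c_0\|-R)\le\|g_j+\mu(u_j-\widehat u)\|\le\lambda\mu\|u_j-c_0\|+\mu R.$$

Hence $\|u_j-c_0\|\le2R/(\sin\theta-\lambda)$. By (2.10) and (2.8),

$$\|g_j\|\le x_j\|u_j-c_0\|=\frac{2\omega L}{\omega-k}\,2^{-j/\gamma}\|u_j-c_0\|.$$

This proves (2.9).

Under the error bound, take the least $j$ with $C_\theta LN_j^{-1/\gamma}\le\sigma/2$. Then $N_j=O_\theta((1+L/\sigma)^\gamma)$ and $\operatorname{dist}(u_j,U^*)\le R/2$. Restart from $u_j$ and repeat. By (2.9), the restart points satisfy $\|c_{i+1}-c_i\|\le C_\theta2^{-i}R$. They therefore converge R-linearly, and the limit lies in the closed set $U^*$. □

The angle condition also removes the restriction $\rho<1/L$ associated with (1.4).

**Corollary 2.7.** *Under the hypotheses of the first part of Theorem 2.6, suppose that $y^Th\ge-\rho\|h\|^2$ for all $(y,h)\in G-G$, where $\rho\ge1/L$. Then the parameters can be chosen so that*

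$$\|g_j\|\le C'_\theta(\rho L)^{\gamma-1}\frac{LR}{N_j}\qquad(j\ge j_0),$$

*where $N_{j_0}=O_\theta((\rho L)^\gamma)$.*

*Proof.* Use (2.7) until the first index $j_0$ with $x_{j_0}\le1/(2\rho)$. By (2.8), $2^{j_0}=O_\theta((\rho L)^\gamma)$. For $j\ge j_0$, take $a_j=0$ and $b_j=1/\rho$, and define $x_{j+1}$ by Lemma 2.4. Lemma 2.5 still applies. The number $1/x_j-\rho$ doubles at each step, so it is at least $2^{j-j_0}\rho$.

Since $S_j$ is a $[0,x_j]$-solver,

$$\|g_j\|^2/x_j\le g_j^T(c_0-\widehat u)-g_j^T(u_j-\widehat u)\le R\|g_j\|+\rho\|g_j\|^2.$$

Hence $\|g_j\|\le2^{j_0-j}R/\rho$. □

We turn to general profiles. If $G$ has more than one point, its best profile is $1$-Lipschitz and at least $\mu-L$, provided that $U$ is not a singleton. Positivity is therefore the only substantial restriction on $\beta$ below.

**Theorem 2.8.** *Let $P$ be $L$-Lipschitz. Let $G$ have a $1$-Lipschitz profile $\beta:[0,\infty)\to(0,\infty)$ with $\beta(\mu)\ge\mu-L$, and put*

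$$\Lambda:=\int_0^{3L}\frac{d\mu}{\beta(\mu)}.$$

*Then $U^*$ is a single point $\widehat u$. There are parameters and an index $J$, depending only on $L$ and $\beta$, such that $N_J\le45e^{2.19\Lambda}$ and*

$$\|u_J-\widehat u\|\le\tfrac12\|c_0-\widehat u\|\quad\text{for every }c_0.$$

*Proof.* Put $\sigma:=\beta(0)$ and $\widetilde\beta(\mu):=\min\{\beta(\mu),\mu+\sigma/3\}$. This is a profile of $G$ with the same stated properties. Since $\beta(\mu)\le\mu+\sigma$,

$$\int_0^{3L}\frac{d\mu}{\widetilde\beta(\mu)}\le\Lambda+\int_0^\infty\Big(\frac1{\mu+\sigma/3}-\frac1{\mu+\sigma}\Big)d\mu=\Lambda+\log3.\tag{2.11}$$

Set $\nu=2L$ and $x_0=3L$. While $x_j>\sigma/3$, let $\mu_j>0$ be the unique solution of $\mu_j+t\widetilde\beta(\mu_j)=x_j$. Write $\beta_j:=\widetilde\beta(\mu_j)$, and set

$$a_j:=\mu_j-\beta_j,\qquad b_j:=\mu_j+\beta_j,\qquad x_{j+1}:=\mu_j-t\beta_j.$$

The numbers $\mu_j$ decrease, and $\mu-\widetilde\beta(\mu)$ is nondecreasing with values in $[-\sigma/3,L]$. Hence $a_j$ is nonincreasing and lies in that interval. Since $(1+t)/(1-t)=\sqrt2$, all hypotheses of Lemma 2.5 hold.

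Each step with $x_{j+1}\ge0$ satisfies

$$\int_{x_{j+1}}^{x_j}\frac{d\mu}{\widetilde\beta(\mu)}\ge\int_{-t\beta_j}^{t\beta_j}\frac{ds}{\beta_j+|s|}=2\log(1+t).$$

By (2.11), there is a first $J$ with $x_J\le\sigma/3$, and $2(J-1)\log(1+t)\le\Lambda+\log3$. As $\log2/(2\log(1+t))<2.19$,

$$N_J\le4(3e^\Lambda)^{2.19}\le45e^{2.19\Lambda}.$$

By Lemma 2.5, or directly if $J=0$, $S_J$ is a $[-\sigma/3,\sigma/3]$-solver. Thus $(u,g)=S_J(c,0)$ satisfies

$$\|g\|\le\tfrac\sigma3\|u-c\|.\tag{2.12}$$

If $(c,g')\in G$, then (2.1) at $\mu=0$ gives $\sigma\|u-c\|\le\|g-g'\|$. Together with (2.12), this gives $\|g\|\le\|g'\|/2$. Repeated calls therefore produce a Cauchy sequence in $G$, with a limit $(\widehat u,0)\in G$. Uniqueness follows from (2.1) at $\mu=0$.

Finally, for any $c$,

$$\sigma\|u-\widehat u\|\le\|g\|\le\tfrac\sigma3(\|u-\widehat u\|+\|c-\widehat u\|),$$

which gives the contraction. □

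**Remark 2.9.** *Consider the constrained equation $P(u)=0$, $u\in U$, studied in [1]. If it is solvable and $P$ has a profile as in Theorem 2.8, no assumption on $P+N_U$ is needed. One runs the unconstrained method and projects its output onto $U$, which does not increase the error.*

The Euclidean norm is needed only for the constants in Theorem 2.8.

**Theorem 2.10.** *For $U=\mathbb R^n$, suppose that the hypotheses of Theorem 2.8 hold in an arbitrary norm. Then a unique zero exists, and the error can be halved with $O(e^{6.6\Lambda})$ evaluations. The implied constant is absolute.*

*Proof.* Say that a procedure has type $(\mu,h)$ if, for every $(c,d)$, it returns $(u,g)\in G$ with $\|g-d+\mu(u-c)\|\le h\|u-c\|$. Formula (2.3) with $\nu=6L$ has type $(6L,\beta(6L)/5)$.

Suppose a procedure has type $(\mu,h)$ with $h=\beta(\mu)/5$. Call it at $(c,d)$ and then at $(u_1,g_1-e_1)$. Here $(u_i,g_i)$ is the $i$th output and $e_i:=g_i-d+\mu(u_i-c)$. Then $\|e_1\|\le h\|u_1-c\|$ and $\|e_2\|\le h\|u_2-u_1\|$. By (2.1),

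$$5h\|u_2-u_1\|\le\|e_2-e_1\|\le2h\|u_2-u_1\|+h\|u_2-c\|.$$

The two calls thus form a procedure of type $(\mu,\beta(\mu)/15)$.

Put $\mu':=\max\{0,\mu-\beta(\mu)/9\}$. Since $\frac1{15}+\frac19=\frac15\cdot\frac89$ and $\beta(\mu')\ge\frac89\beta(\mu)$, this procedure also has type $(\mu',\beta(\mu')/5)$. If $\mu'>0$, the integral of $1/\beta$ over $[\mu',\mu]$ is at least $\log(10/9)$. Its integral over $[0,6L]$ is at most $\Lambda+\log(5/2)$.

Since $\log2/\log(10/9)<6.6$, we reach type $(0,\beta(0)/5)$ at cost $O(e^{6.6\Lambda})$. This implies (2.12), and the previous proof applies from there. □

## 3. Lower bounds on a collection of worst-case test problems

In this section $U=\mathbb R^n$ and $c_0=0$. A *deterministic method with $N$ evaluations* chooses each query, and its output, as an arbitrary function of the preceding values of $P$. The next lemma combines the resisting oracle technique of Nemirovsky [18] with the polynomial minimax property of normal matrices [19].

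**Lemma 3.1.** *Let $K\subset\{z\in\mathbb C:0<|z|\le L\}$ be nonempty and compact, and let $0<r<1$. Suppose that*

$$r^N|p(0)|\le\max_{z\in K}|p(z)|\tag{3.1}$$

*for all real polynomials $p$ of degree at most $N$. Let $R>0$ and $n\ge3N+5$. For every deterministic method with $N$ evaluations, there is an affine $L$-Lipschitz mapping with profile $\operatorname{dist}(-\mu,K)$ and a zero $\widehat u$, with $\|\widehat u\|=R$, on which the output $u$ satisfies $\|u-\widehat u\|\ge r^NR$.*

*Proof.* By (3.1) and separation, $r^N(1,0,\dots,0)$ lies in the convex hull of

$$\{(\operatorname{Re}(\zeta z^i))_{i=0}^N:z\in K,\ |\zeta|=1\}.$$

Carathéodory's theorem gives $z_l\in K$, $|\zeta_l|=1$ and convex weights $\lambda_l$, for $1\le l\le N+2$, such that $r^Np(0)=\sum_l\lambda_l\operatorname{Re}(\zeta_lp(z_l))$.

Let $M$ be coordinatewise multiplication by $(z_l)$ on $\mathbb C^{N+2}\cong\mathbb R^{2N+4}$, and let $w:=R(\sqrt{\lambda_l})_l$. By the Cauchy–Schwarz inequality,

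$$\|p(M)w\|\ge r^NR\,|p(0)|\qquad(\deg p\le N).\tag{3.2}$$

The real spaces $E_i:=\operatorname{span}\{Mw,\dots,M^iw\}$, with $E_0=\{0\}$, stabilize at a dimension $d\le2N+4$. Since $M$ is invertible, $w\in E_d$, and (3.2) then forces $d>N$. Choose an orthonormal basis with $E_i=\operatorname{span}\{e_1,\dots,e_i\}$.

For an isometry $V:E_d\to\mathbb R^n$ with $Ve_i=v_i$, define

$$P(u):=VM(V^Tu-w)+L(u-VV^Tu).$$

Its zero is $\widehat u=Vw$. Its linear part is an orthogonal sum of a copy of $M|_{E_d}$ and $LI$. Hence $P$ is $L$-Lipschitz and has the stated profile.

Let $y_1,\dots,y_N$ be the queries and $y_{N+1}$ the output. Choose $v_i$ successively, as a unit vector orthogonal to $v_1,\dots,v_{i-1}$ and to $y_1,\dots,y_{\min(i,N+1)}$. This is possible because $n\ge d+N+1$. Then $V^Ty_i\in E_{i-1}$, so $P(y_i)$ depends only on $v_1,\dots,v_i$. The construction is therefore consistent.

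Finally, $V^Ty_{N+1}\in E_N$. Thus $w-V^Ty_{N+1}=p(M)w$ with $p(0)=1$ and $\deg p\le N$. Now (3.2) proves the claim. □

**Theorem 3.2.** *Let $\theta\in(\pi/2,\pi)$, $R>0$, $N\ge1$ and $n\ge3N+5$. For every deterministic method with $N$ evaluations, there is an affine $L$-Lipschitz mapping of angle $\theta$, with a unique zero at distance $R$ from $c_0$, on which the output satisfies*

$$\|P(u)\|\ge\frac{\sin\theta}{4e}\,LR\,(N+1)^{-1/\gamma_*}.\tag{3.3}$$

*If $0<\sigma\le L\sin\theta/8$, there is also such a mapping that satisfies the error bound of Theorem 2.6 and on which*

$$\|u-\widehat u\|\ge\Big(1-\Big(\frac{4\sigma}{L\sin\theta}\Big)^{\gamma_*}\Big)^NR.\tag{3.4}$$

*Proof.* Let $\alpha:=1/\gamma_*\in(0,1)$ and $r\in[1/2,1)$. Put

$$s:=\frac L4\frac{(1-r)^\alpha}r,\qquad \psi(z):=s-\frac L4\frac{(1-z)^\alpha}z,\qquad K:=\psi(\{|z|=1\}).$$

For $z=e^{i\phi}$ with $0<\phi<2\pi$, the number $-(1-z)^\alpha/z$ has modulus at most $2$ and argument $(\pi-\phi)(1-\alpha/2)\in[-\theta,\theta]$. Since $s\le L/2$, the set $K$ lies in the disc of radius $L$, and

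$$\operatorname{dist}(-\mu,K)\ge(\mu+s)\sin\theta\qquad(\mu\ge0).$$

For $\deg p\le N$, the function $z^Np(\psi(z))$ is holomorphic in the unit disc and continuous on its closure. Since $\psi(r)=0$, the maximum principle gives (3.1).

Lemma 3.1 now supplies a mapping of angle $\theta$ with $\|P(u)\|\ge s\sin\theta\,\|u-\widehat u\|$ for all $u$. The choice $r=N/(N+1)$ gives (3.3), and the choice $1-r=(4\sigma/(L\sin\theta))^{\gamma_*}$ gives (3.4). □

Since $\operatorname{artanh}s\ge s$ and $\operatorname{artanh}t<1.01t$, we obtain

$$\gamma<1.01\tan\frac\theta2\le1.01\cdot\frac4\pi\,\gamma_*<1.29\,\gamma_*.$$

In particular, the optimal exponent is finite for every $\theta<\pi$, exceeds $1$ for every $\theta>\pi/2$, and has exact order $1/(\pi-\theta)$.

**Table 1.** Lower and upper exponents ($\gamma$ is rounded up).

| $\theta$ | $\downarrow\pi/2$ | $3\pi/5$ | $2\pi/3$ | $3\pi/4$ | $9\pi/10$ |
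|---|---|---|---|---|---|
| $\gamma_*$ | 1 | 1.25 | 1.5 | 2 | 5 |
| $\gamma$ | 1 | 1.39 | 1.75 | 2.44 | 6.38 |

Next we treat general profiles. The best profile of any Lipschitz mapping has the form $\operatorname{dist}(-\mu,K)$. Indeed, take for $K$ the closure of the set of complex numbers with modulus $\|P(u)-P(v)\|/\|u-v\|$ and argument equal to the angle between these two differences. Every positive profile of this form satisfies the hypotheses of Theorem 2.8.

**Theorem 3.3.** *Let $K\subset\{|z|\le L\}\setminus(-\infty,0]$ be nonempty and compact. Let $\beta(\mu)=\operatorname{dist}(-\mu,K)$, and suppose that $\Lambda>\log16$. Let $R>0$ and $n\ge3N+5$. For every deterministic method with $N$ evaluations, there is an affine $L$-Lipschitz mapping with profile $\beta$ and $\|\widehat u\|=R$ on which*

$$\|u-\widehat u\|\ge(1-4e^{-\Lambda/2})^NR.$$

*Proof.* Define

$$K':=\{z:|z|\le L,\ |z+\mu|\ge\beta(\mu)\text{ for all }\mu\ge0\}.$$

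This compact set contains $K$ and the point $L$. It is symmetric about the real axis, and $\operatorname{dist}(-\mu,K')=\beta(\mu)$. With each $z$, it contains the shorter circular arc from $z$ to $|z|$ and the segment $[|z|,L]$, so it is connected. It is not the single point $L$, since that would give $\Lambda=\log4$.

The component $D$ of its complement in the Riemann sphere that contains $\infty$ is therefore simply connected, and it contains $(-\infty,0]$. Let $\psi$ map the unit disc conformally onto $D$, with $\psi(0)=\infty$ and $\psi(r)=0$ for some $r\in(0,1)$. By symmetry and uniqueness, $\psi$ is real on $(0,r]$. As it omits $L$, it maps this interval increasingly onto $(-\infty,0]$. The maximum principle applied to $z^Np(\psi(z))$ gives (3.1) for $K'$.

It remains to bound $r$. Koebe's theorem [20] states that an injective holomorphic function $f$ on the unit disc satisfies

$$|f(z)-w|\ge\tfrac14(1-|z|^2)|f'(z)|$$

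for each omitted value $w$. Take $f=1/(\psi-L)$. Let $z\in(0,r]$, put $\mu=-\psi(z)$, and let $\zeta\in K'$ be nearest to $-\mu$. If $\zeta\ne L$, the choice $w=1/(\zeta-L)$ gives

$$\frac1{(1-z^2)\psi'(z)}\ge\frac{|\zeta-L|}{4\beta(\mu)(\mu+L)}\ge\frac14\Big(\frac1{\beta(\mu)}-\frac1{\mu+L}\Big).$$

If $\zeta=L$, the last expression vanishes and the bound still holds. Integration over $0\le\mu\le3L$ yields

$$\frac12\log\frac{1+r}{1-r}\ge\frac14(\Lambda-\log4).$$

Hence $1-r\le4e^{-\Lambda/2}$, and Lemma 3.1 applied to $K'$ completes the proof. □

## 4. Signal reconstruction problem

Following Xiao et al. [21], the paper [1] solves $\min_u\frac12\|v-Qu\|^2+\eta\|u\|_1$, with $\eta>0$, through the equation

$$P(w):=\min\{w,Zw+r\}=0,\qquad Z=\begin{bmatrix}Q^TQ&-Q^TQ\\-Q^TQ&Q^TQ\end{bmatrix},\quad r=\eta\mathbf 1+\begin{bmatrix}-Q^Tv\\Q^Tv\end{bmatrix}.\tag{4.1}$$

The positive and negative parts of a minimizer form a zero of $P$. The mapping is treated there as monotone, but this requires a bound on $Z$. For the scalar data $Q=3$, $v=0$ and $\eta=1$, we have $P(0)=0$ and $P(1,3)=(-17,3)$. Thus $w^TP(w)=-8$ at $w=(1,3)$.

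**Proposition 4.1.** *Let $Z\ne0$ be symmetric and positive semidefinite. The mapping $P(w)=\min\{w,Zw+r\}$ is Lipschitz with $L=\sqrt{1+\|Z\|^2}$. It has angle $\theta\in(\pi/2,\pi)$, where $\sin\theta=(1+\sqrt{\|Z\|}/4)^{-1}$, and*

$$(w-w')^T(P(w)-P(w'))\ge(1-\|Z\|/4)\,\|P(w)-P(w')\|^2.\tag{4.2}$$

*Consequently, Algorithm 1 solves (4.1) with residual $O(R/N_j)$, where the constant depends only on $\|Z\|$.*

*Proof.* At almost every point, after a permutation of coordinates, the Jacobian is

$$J=\begin{bmatrix}Z_{11}&Z_{12}\\0&I\end{bmatrix}.$$

This gives the Lipschitz bound. Write $Z=F^TF$ with $F=[F_1\ F_2]$. For $\lambda>0$, the diagonal blocks of $(I+\lambda J)^{-1}$ have norm at most $1$. The remaining nonzero block has norm

$$\frac\lambda{1+\lambda}\|(I+\lambda F_1^TF_1)^{-1}F_1^TF_2\|\le\frac\lambda{1+\lambda}\cdot\frac{\sqrt{\|Z\|}}{2\sqrt\lambda}\le\frac{\sqrt{\|Z\|}}4.$$

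Lemma 2.3, with $\mu=1/\lambda$, gives the angle.

The vectors $w-P(w)$ and $Zw+r-P(w)$ are nonnegative and orthogonal. With $y=w-w'$ and $h=P(w)-P(w')$, it follows that $(y-h)^T(Zy-h)\le0$. Therefore

$$y^Th\ge\|h\|^2+\frac{\|Zy\|^2}{\|Z\|}-h^TZy\ge\Big(1-\frac{\|Z\|}4\Big)\|h\|^2.$$

The last claim follows from Corollary 2.7 with $\rho=\max\{1,\|Z\|/4\}$, and from (2.9) for $j<j_0$. □

By (4.2), rescaling $Z$ and $r$ so that $\|Z\|\le4$ restores monotonicity. This is the cheaper remedy when the data are accessible.

Rescaling does not help in the next model. A signal passes through a blur $H$ and a sensor response $\Phi$, and only the combined output can be evaluated.

**Proposition 4.2.** *Let $H$ be monotone and Lipschitz. Let $\Phi$ be $m$-strongly monotone and $M$-Lipschitz, with $0<m<M$. Then $P(u):=\Phi(H(u))-v$ is Lipschitz and has angle $\theta=\pi/2+\arccos(m/M)$. If $v$ lies in the range of $\Phi\circ H$, the bound (2.9) holds.*

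*Proof.* If $H(u)=H(u')$, then (1.1) is trivial. Otherwise, the angle between $u-u'$ and $H(u)-H(u')$ is at most $\pi/2$. The angle between $H(u)-H(u')$ and $P(u)-P(u')$ is at most $\arccos(m/M)$. The triangle inequality for angles gives (1.1), and Theorem 2.6 applies. □

Here $H$ may be singular, nonsymmetric and nonlinear. Plane rotations show that the stated angle is attained.

## 5. Conclusions

A solvable Lipschitz equation with any angle $\theta<\pi$ can be solved to residual $\varepsilon$ with a number of evaluations that is polynomial in $LR/\varepsilon$ and independent of the dimension. For deterministic methods in high dimension, the exponent obtained here is within a factor $1.29$ of the best possible. For general positive distance profiles, the logarithm of the complexity is governed by $\int_0^{3L}d\mu/\beta(\mu)$.

We have not determined the exact exponent for $\theta>\pi/2$. Our lower bounds use affine mappings, and it remains open whether nonlinear mappings are strictly harder. Lower bounds for randomized methods and numerical tests of Algorithm 1 are also left for future work.
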